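\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\F}{\mathbb F_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\EL}{EL}
\DeclareMathOperator{\St}{St}

\title{On Sparse Graph Limits That Do Not Transfer Across Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

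\begin{document}
\maketitle

\begin{abstract}
Size transfer in graph learning presumes that a graph can be imitated by
graphs of other sizes. We show that this fails for quotient sets, the
representation behind partition convergence. There is a fixed number of
states $q$ such that, for every computable function $f$, there are subcubic
expanders $G_1,G_2,\ldots$ with $|G_{k+1}|>f(|G_k|)$ and the following
property. A subcubic graph whose $q$-quotient set is $\eps$-close to that of
some $G_k$, with $\eps$ below a threshold independent of $k$, agrees with some
$G_j$ outside an $O(\eps)$ fraction of the vertices. Thus partition limits and
local--global limits may be approximable only near an extremely sparse set of
orders, whereas convexified quotient sets are approximable at every large
order. Computable gaps are the largest possible, and degree three is the
smallest possible. We also show that the order beyond which every graph has
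arbitrarily large $\eps$-imitations has Turing degree $\mathbf 0''$, so even
the busy beaver function does not bound it. The proofs combine a linear-rate
rigidity theorem for commuting approximate actions with a finitely presented
Kazhdan group whose finite quotients are listed by a Turing machine.
\end{abstract}

\section{Introduction}

A network trained at one graph size can be trusted at another when the new
graphs resemble those it has seen. Graph limits make this resemblance precise.
Work on \emph{transferability} compares a fixed model on discretizations of a
common limit \citep{ruiz,lejegelka}, and work on \emph{size generalization}
studies the local structures shared by training and test graphs
\citep{yehudai}. For \emph{combinatorial optimization} at bounded degree,
\citet{leweber} identify the relevant summary as the quotient set $\cS_q(G)$,
which lists the vertex and edge statistics of all $q$-state assignments.
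Scalar ground-state energies record its convex hull, which suffices for affine
tasks such as MAX-CUT. Tasks with a balance penalty can require the nonconvex
set itself.

Such guarantees start from two graphs of different sizes with similar
summaries. This paper asks whether the second graph exists. For graphons,
sampling supplies it at every large order. For neighborhood statistics and for
convex hulls, disjoint copies do. Neither device works for quotient sets:
sampling destroys the edges of a sparse graph, and copying pushes the quotient
set toward its hull. One might hope that lifts, or some cleverer construction,
could still resize any large graph at will.

No such construction exists. A quotient set with a fixed number of states,
known to a fixed accuracy, can force a graph to be close to a member of an
explicit family with one graph per scale and enormous gaps between scales. So
part of the information lost in convexification concerns the number of
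vertices. Table~\ref{tab:regimes} summarizes the picture.

\begin{table}[ht]
\caption{Orders at which a large graph can be imitated to accuracy $\eps$.}
\label{tab:regimes}
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Representation & Degree & Available orders & Reference\\
\midrule
$\conv\cS_q$ & any & every large order & Proposition~\ref{prop:always}(i)\\
$\cS_q$ & $\le2$ & every large order & Section~\ref{sec:orders}\\
$\cS_q$ & any & one in each $[N,f(N)]$, for some computable $f=f_\eps$
 & Proposition~\ref{prop:always}(ii)\\
$\cS_q$ & $3$ & in the worst case, only $(1\pm O(\eps))|G_k|$
 & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
For graphs of maximum degree three and one fixed $q$, we prove the following.
\begin{enumerate}
\item \textbf{Quotient sets can determine size.} They determine an infinite
family of expanders up to few edits, at a linear rate, and the orders in the
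family can be made to grow faster than any given computable function
(Theorem~\ref{thm:main}). Hence partition and local--global limits need not be
approximable at all large orders (Corollary~\ref{cor:limit}).
\item \textbf{When the asymptotic regime begins.} The order beyond which every
graph can be enlarged has Turing degree exactly $\mathbf 0''$
(Theorem~\ref{thm:onset}).
\item \textbf{Consequences.} Exactness on whole windows of sizes, however late
and however long a computable rule makes them, does not certify a Lipschitz
readout of quotient sets (Corollary~\ref{cor:window}). Two quantifier blocks
suffice to distinguish large symmetric groups (Corollary~\ref{cor:sym}).
\end{enumerate}

\subsection{Related work}

\textbf{Sparse graph limits.}
Partition convergence is due to \citet{br} and \citet{bcg}; the finer
local--global convergence is developed by \citet{hls}. \citet{ns} show that
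neighborhood statistics determine a hyperfinite graph of given order up to few
edits. Theorem~\ref{thm:main} is a statement of this kind for a family of
expanders, and it also constrains the order. The only nonlinear tasks we use
are variants of the balanced-cut value in \citet[Proposition~8]{leweber}.

\textbf{Approximate actions of Kazhdan groups.}
Building on \citet{kun}, \citet{kt} show that the almost automorphisms of an
expanding sofic approximation of a Kazhdan group cluster into a finite group.
The closest work to ours is that of \citet{at24,at26}. They combine this with
\citet{bc} to recover commuting left and right actions of finite groups, and
deduce that the metric first-order theory of $\Sym(n)$ does not converge. The
idea that this rigidity can detect $n$ is theirs, and
Theorem~\ref{thm:cayley} follows their strategy, adding a linear rate and
dropping approximate freeness. Their sentences interpret the first-order theory
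of a centralizer, whereas a quotient set records only edge frequencies of
single assignments. Our main new steps are to recover the actions from these
frequencies, to control all finite quotients of the group, and to select among
them by balanced cuts.

\textbf{Groups with prescribed quotients.}
Elementary groups over matrix rings were used by \citet{kassabov} to construct
expanders and by \citet{kn} to prescribe profinite completions of finitely
generated groups. Simulating a machine by finitely many relations is
classical; see \citet{kms} for its effect on finite quotients. We need a
finite presentation, property~(T), and an exact list of finite quotients
simultaneously.

\textbf{Ineffective size bounds.}
\citet{ltv} deduce from the refutation of the Aldous--Lyons conjecture
\citep{bclv,bcv} that the order needed to imitate neighborhood statistics has
no computable bound. That function concerns shrinking a graph, and it is
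computable from the halting problem. Theorem~\ref{thm:onset} concerns
enlarging a graph and lies one Turing jump higher. Our proofs do not use
nonlocal games.

\section{Quotient sets and the orders that realize them}
\label{sec:orders}

Graphs are finite, simple and nonempty, $|G|$ is the number of vertices, and
\emph{subcubic} means of maximum degree at most three.

\begin{definition}[Quotient and edit distances]
For $c:V(G)\to[q]$, the quotient $G/c=(p,W)$ is given by
\[
 p_i=\frac{\#\{v:c(v)=i\}}{|G|},\qquad
 W_{ij}=\frac{\#\{(u,v):uv\in E(G),\ c(u)=i,\ c(v)=j\}}{|G|}.
\]
Let $\cS_q(G)$ be the set of all these quotients. In the entrywise $\ell^1$
norm, $\delta_q(G,H)$ is the Hausdorff distance between $\cS_q(G)$ and
$\cS_q(H)$, and $\eta_q(G,H)$ is that between their convex hulls. Finally,
$\ed(G,H):=1-|F|/\max\{|G|,|H|\}$, where $F$ is a largest graph isomorphic to
an induced subgraph of both.
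\end{definition}

The smaller of the two orders is at least $1-\ed(G,H)$ times the larger. For
subcubic graphs,
\begin{equation}\label{eq:easy}
 \eta_q(G,H)\le\delta_q(G,H)\le22\,\ed(G,H).
\end{equation}
We first record what compactness gives. All proofs are in
Appendix~\ref{app:proofs}.

\begin{proposition}[Orders that are always available]\label{prop:always}
Fix a degree bound, $q$ and $\eps>0$. There are $N_0$ and a computable
function $f$ such that the following hold among graphs obeying the bound.
\begin{enumerate}
\item[(i)] For every $G$ and $n\ge N_0$, some $H$ with $|H|=n$ has
$\eta_q(G,H)\le\eps$.
\item[(ii)] For every $G$ with $|G|\ge N_0$ and every $N$, some $H$ with
$N\le|H|\le f(N)$ has $\delta_q(G,H)\le\eps$.
\end{enumerate}
\end{proposition}

Graphs of maximum degree two are hyperfinite, so the quotient set of a large
one is close to its hull \citep[Theorem~5]{leweber}. For them, (i) therefore
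holds with $\delta_q$ once $G$ is large. At degree three, part (ii) cannot be
improved.

\begin{theorem}[Size rigidity]\label{thm:main}
There are absolute constants $q$ and $C$ with the following property. For
every computable $f:\mathbb N\to\mathbb N$ there are $\delta>0$ and an
expander sequence of subcubic graphs $G_1,G_2,\ldots$, of increasing orders
and with $|G_{k+1}|>f(|G_k|)$, such that for every subcubic $H$ and every $k$,
\[
 \delta_q(H,G_k)\le\delta
 \quad\Longrightarrow\quad
 \ed(H,G_j)\le C\,\delta_q(H,G_k)\ \text{ for some }j.
\]
\end{theorem}

There is no assumption on the order or structure of $H$. We keep this value of
$q$ in the statements that follow.

\begin{corollary}[Limits that exist only at sparse orders]\label{cor:limit}
For every computable $f$ there are integers $n_1<n_2<\cdots$ with
$n_{k+1}>f(n_k)$ and a partition limit $x$ of growing subcubic graphs such
that every subcubic sequence $H_i\to x$ satisfies $|H_i|/n_{k_i}\to1$ for
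suitable $k_i$. The same is true for local--global limits.
\end{corollary}

Call a subcubic graph \emph{$\eps$-enlargeable} if arbitrarily large subcubic
graphs lie within $\delta_q$-distance $\eps$ of it. Let $N_*(j)$ be the least
$N$ such that all subcubic graphs of order at least $N$ are $1/j$-enlargeable.
This is finite by Proposition~\ref{prop:always}(ii). It measures how large a
graph must be before a limit object is guaranteed to describe it.

\begin{theorem}[Onset of the asymptotic regime]\label{thm:onset}
The function $N_*$ has Turing degree $\mathbf 0''$, and every upper bound for
it computes $\mathbf 0''$. In particular, no function computable with an
oracle for the halting problem bounds $N_*$.
\end{theorem}

For convex hulls the corresponding threshold is trivial, since disjoint copies
of a graph have the same hull. The next two sections build the graphs behind
both theorems.

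\section{Permutation systems and balanced cuts}
\label{sec:systems}

Fix a finitely presented group $\Gamma=\langle A\mid\mathcal R\rangle$ with
Kazhdan's property~(T), and a number $\lambda\ge1$. Let $\bar A$ be a disjoint
copy of $A$, and put $\Sigma:=A\cup\bar A$. Let $\cW$ consist of the relators
in $\mathcal R$, their copies over $\bar A$, and the commutators $[a,\bar b]$
for $a,b\in A$. Implied constants depend only on these data.

\begin{definition}[Systems]
A \emph{system} is a nonempty finite set $X$ with a permutation for each
letter of $\Sigma$. For $Y\subseteq X$ and $J\subseteq\Sigma$, put
$\mu(Y):=|Y|/|X|$ and
\[
 \partial_JY:=\sum_{s\in J}\mu(sY\triangle Y),\qquad
 \Phi_J(X):=\min_{Y\subseteq X}\bigl(|\mu(Y)-\tfrac12|+\lambda\,\partial_JY\bigr).
\]
A \emph{two-sided Cayley system} is a finite group $Q$ with surjective
homomorphisms $\alpha,\bar\alpha:\Gamma\to Q$, on which $a$ acts by
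$g\mapsto\alpha(a)g$ and $\bar a$ by $g\mapsto g\,\bar\alpha(a)^{-1}$. Two
systems are \emph{$\eps$-close} if, after deleting at most an $\eps$ fraction
of each, there is a bijection $\iota$ between the remainders with
$\iota(sx)=s\iota(x)$ whenever $x$ and $sx$ both remain.
\end{definition}

The inequality $\Phi_J(X)\ge\frac12-\eps$ is an approximate expansion
condition. It says that
\begin{equation}\label{eq:expand}
 \min\{\mu(Y),1-\mu(Y)\}\le\lambda\,\partial_JY+\eps
 \qquad\text{for all }Y\subseteq X.
\end{equation}

\begin{theorem}[Commuting expanders are Cayley systems]\label{thm:cayley}
Let $\eps\ge0$ be sufficiently small. Suppose that each word of $\cW$ moves at
most an $\eps$ fraction of a system $X$, and that
$\Phi_A(X),\Phi_{\bar A}(X)\ge\frac12-\eps$. Then $X$ is $O(\eps)$-close to a
two-sided Cayley system.
\end{theorem}

\textbf{From systems to subcubic graphs.}
Put $m:=4|\Sigma|-2$. The \emph{template} is the path $0,1,\ldots,m$ together
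with the chords $\{2,m\}$, $\{4,m\}$ and $\{4i-2,4i\}$ for $2\le i<|\Sigma|$.
Vertex $0$ has degree one, odd vertices have degree two, and the others have
degree three. Assign the letters bijectively to the chords. The graph $G(X)$
has vertex set $X\times\{0,\ldots,m\}$, path edges $(x,i)(x,i+1)$, and edges
$(x,i)(sx,j)$ for each chord $i<j$ with letter $s$. If $X$ and $X'$ are
$\eps$-close, then $\ed(G(X),G(X'))$ and $|\Phi_J(X)-\Phi_J(X')|$ are
$O(\eps)$.

Quotient sets do not determine local structure in general \citep{bcg}. They
do near these graphs, because the template position of each vertex can be read
from the unique ground state of a fixed energy.

\begin{proposition}[Reading a system from a quotient set]\label{prop:encode}
There is $q$ with the following property. Let $X$ be a system on which $\cW$
acts trivially, and let $H$ be subcubic with $\eps:=\delta_q(H,G(X))$
sufficiently small. Then there is a system $X'$ such that
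$\ed(H,G(X'))=O(\eps)$, each word of $\cW$ moves an $O(\eps)$ fraction of
$X'$, and $|\Phi_J(X')-\Phi_J(X)|=O(\eps)$ for all $J\subseteq\Sigma$.
\end{proposition}

Together, these results confine the imitations of an expanding two-sided
Cayley system to the finite quotients of $\Gamma$. It remains to choose
$\Gamma$.

\section{A Kazhdan group with programmed finite quotients}
\label{sec:group}

\textbf{The machine.}
Let $\varphi_1,\varphi_2,\ldots$ be a standard enumeration of the partial
computable functions. Consider a procedure with registers $s_1,s_2,\ldots$,
initially zero. At stage $s=1,2,\ldots$ it takes each $r\le s$ in turn and
runs program $r$ for $s$ steps on each input $0,\ldots,s_r$. If all these runs
halt with outputs below $s$, it \emph{announces} $r$ and sets $s_r:=s$.

Implement this on a deterministic Turing machine with one tape, infinite to
the right and blank at time $0$, with the head starting on square $0$. To
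announce $r$, the machine spends one step in a special state while the tape
holds exactly $r$ copies of a symbol $\star$, none under the head. Let $S_r$
be the set of times at which $r$ is announced, and let $S:=\bigcup_rS_r$. All
these times are positive.

\begin{lemma}[Announcement times]\label{lem:machine}
(i) $S_r$ is infinite if and only if $\varphi_r$ is total.
(ii) If $\varphi_r(1)$ is undefined, then $|S_r|\le1$, with equality if and
only if $\varphi_r(0)$ is defined.
(iii) For every computable $g$, some $S_r=\{\ell_1<\ell_2<\cdots\}$ is
infinite and satisfies $\ell_{k+1}>g(\ell_k)$.
\end{lemma}

\textbf{The algebra.}
Let $V_\ell$ be the $\F$-vector space with basis $[i,j]$,
$0\le j\le i\le\ell$, and let $d_\ell$ be its dimension. We view the cell
$[i,j]$ as tape square $j$ at time $i$. Shifts between cells and projections
onto tape contents generate an algebra, and finitely many of its relations
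suffice to pin down the finite quotients.

\begin{proposition}[Programmed algebra]\label{prop:ring}
There is a finitely presented $\F$-algebra $R$ acting on each $V_\ell$,
$\ell\in S$, whose finite quotient rings are exactly the natural maps
$R\to\prod_{\ell\in L}\End(V_\ell)$ with $L\subseteq S$ finite. It contains an
idempotent $e$ that has rank $r$ on $V_\ell$ whenever $\ell\in S_r$.
\end{proposition}

\textbf{The group.}
Let $\Gamma$ be the Steinberg group $\St_{12}(R)$, and put
$Q_\ell:=\SL(V_\ell^{12})$. Let $X_\ell$ be the two-sided Cayley system on
$Q_\ell$ in which $\alpha$ and $\bar\alpha$ are both the natural map. Other
two-sided Cayley systems arise from products of the $Q_\ell$ and from
automorphisms. Two more balanced cuts exclude them and also reveal the
announced number $r$. They do so by measuring the largest double coset of a
pair of subspace stabilizers.

\begin{proposition}[Selection by balanced cuts]\label{prop:select}
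The group $\Gamma$ is finitely presented and has property~(T). There are a
finite generating set $A$ and sets $J_0,J_1\subseteq\Sigma$ such that, for
every sufficiently large $\lambda$, each two-sided Cayley system $X$ satisfies:
\begin{enumerate}
\item[(i)] $\Phi_A(X)=\Phi_{\bar A}(X)=\frac12$.
\item[(ii)] If the group of $X$ is some $Q_\ell$, then
$0.07<\Phi_{J_0}(X)\le\frac16$. Otherwise $|X|=1$ or
$\Phi_{J_0}(X)\le\frac1{18}$.
\item[(iii)] If $\ell\in S_r$ and
$|\Phi_{J_i}(X)-\Phi_{J_i}(X_\ell)|<64^{-r}/5$ for $i=0,1$, then
$X\cong X_{\ell'}$ for some $\ell'\in S_r$.
\end{enumerate}
\end{proposition}

\section{Size rigidity and transfer across graph sizes}
\label{sec:transfer}

The preceding results combine into one statement, which implies
Theorems~\ref{thm:main} and~\ref{thm:onset}. The program number affects the
required accuracy, but it does not affect $q$.

\begin{theorem}[Rigidity of each announced family]\label{thm:master}
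There are absolute integers $q,C$ such that, if $\ell\in S_r$ and $H$ is
subcubic with $\eps:=\delta_q(H,G(X_\ell))\le64^{-r}/C$, then
$\ed(H,G(X_{\ell'}))\le C\eps$ for some $\ell'\in S_r$.
\end{theorem}

\textbf{Training on a window of sizes.}
\citet[Corollary~14]{leweber} certify a Lipschitz readout of quotient sets
from a finite training set, whose orders are dictated by a covering argument.
In practice the orders are chosen first. For affine tasks and readouts of the
convex hull this is harmless. By Proposition~\ref{prop:always}(i), at a fixed
Lipschitz constant, accuracy on all graphs of one large order implies almost
the same accuracy at every order. Readouts of the full quotient set have no
such guarantee.

\begin{corollary}[No computable window certifies a readout]\label{cor:window}
For every computable $f$ there is a Hausdorff-Lipschitz function of $\cS_q(H)$
with the following two properties. For infinitely many $N$, it equals
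$\operatorname{MaxCut}(H)/|H|$ on every subcubic $H$ with $N\le|H|\le f(N)$.
Yet it has error $1$ on arbitrarily large subcubic graphs.
\end{corollary}

\textbf{Symmetric groups.}
\citet{at24} ask for the lowest complexity of a sentence of continuous logic
that distinguishes two sequences of symmetric groups with the normalized
Hamming metric. A sentence with one quantifier block converges as
$n\to\infty$, because an optimal tuple of permutations can be repeated on
disjoint blocks. The next level already suffices.

\begin{corollary}[Two quantifier blocks]\label{cor:sym}
There is a sentence $\inf_{\mathbf s}\sup_{\boldsymbol\sigma}\psi$, with
$\psi$ quantifier-free, whose value in $\Sym(n)$ does not converge as
$n\to\infty$.
\end{corollary}

\section{Discussion}

Normalizing by the number of vertices does not remove size from a quotient
set. The hull loses constrained tasks but exists at every large order; the
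full set keeps those tasks and may exist only at isolated scales. Our examples
are worst-case constructions, and $q$ is very large and has not been computed.
We do not know whether $q=2$ suffices. In particular, the results do not
decide whether the largest bisection width of an $n$-vertex cubic graph,
divided by $n$, converges. It would also be useful to identify natural classes
of expanders whose members can be resized freely.

\appendix
\section{Omitted proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:orders}}

Theorems~\ref{thm:main} and~\ref{thm:onset} and Corollary~\ref{cor:limit} are
proved in Appendix~\ref{app:final}.

\begin{proof}[Proof of \eqref{eq:easy}]
Taking hulls does not increase Hausdorff distance. If $F$ is an induced
subgraph of $G$ and $t=1-|F|/|G|$, then $G/c$ equals $(1-t)(F/c)$ plus a vector
of norm at most $7t$. Since $\|F/c\|_1\le4$, we get $\delta_q(G,F)\le11t$.
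Apply this to both graphs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:always}]
Quotient sets lie in a fixed compact set, so the graphs form a totally bounded
space under $\delta_q$. For (i), fix a finite $\eps/2$-net and let $B$ be a
net point near $G$. Take $\lfloor n/|B|\rfloor$ copies of $B$ and add isolated
vertices to reach order $n$. The copies have the same hull as $B$, and the
added vertices move it by $O(|B|/n)$.

For (ii), fix an integer $j\ge2/\eps$. All sufficiently large graphs are
$1/j$-enlargeable, since a growing sequence of exceptions would have a Cauchy
subsequence. Choose a finite $1/j$-net among these graphs. Given $N$, search
for a graph of order at least $N$ within $1/j$ of each net point, and let
$f(N)$ be the largest order found.
\end{proof}

\subsection{Proofs for Section~\ref{sec:systems}}

\subsubsection{Proof of Theorem~\ref{thm:cayley}}

Write $n=|X|$, let $d$ be the normalized Hamming metric on $\Sym(X)$, and put
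$\df(\sigma):=\sum_{a\in A}d(a\sigma,\sigma a)$. This defect is subadditive
and invariant under inversion. The following is a linear-rate form of the
repair step of \citet{kt}. The limiting argument in its proof is in the style
of \citet{shalom}.

\begin{lemma}\label{lem:repair}
There are constants $C_1$ and $M_0\ge4|A|$ such that, under the hypotheses of
Theorem~\ref{thm:cayley}, every $\sigma$ with
$M_0\eps<\df(\sigma)\le1/(2C_1)$ is within distance $C_1\df(\sigma)$ of a
permutation of defect at most $\df(\sigma)/2$.
\end{lemma}

\begin{proof}
Put $\theta:=\df(\sigma)$. Let the free group on $A$ act diagonally on $X^2$,
and let $\mu$ give each point of $X^2$ mass $1/n$. Let $F\subseteq X^2$ be the
graph of $\sigma$, and $v:=\mathbf 1_F$. Define
\[
 T:=\frac12+\frac1{4|A|}\sum_{a\in A}(a+a^{-1}),\qquad
 \cE(\xi):=\sum_{a\in A}\|a\xi-\xi\|^2=4|A|\,\langle(1-T)\xi,\xi\rangle .
\]
For each word $\omega$ we have
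$\|\omega v-v\|^2=2d(\omega\sigma\omega^{-1},\sigma)$, so $\cE(v)=2\theta$.

\emph{Smoothing.}
By property~(T) there is $\kappa<1$ such that $T$ has spectrum in
$[0,\kappa]\cup\{1\}$ in every unitary representation of $\Gamma$. In such a
representation,
\begin{equation}\label{eq:spectral}
 \cE(T^k\xi)\le\kappa^{2k}\cE(\xi),\qquad
 \|T^k\xi-\xi\|^2\le\frac{\cE(\xi)}{4|A|(1-\kappa)}.
\end{equation}
Put $C_0:=1/(1-\kappa)$. Given $\zeta>0$, choose $k$ with
$2\kappa^{2k}<\zeta$. We claim that, for $M_0$ large in terms of $\zeta$, the
inequality $\theta>M_0\eps$ implies
\begin{equation}\label{eq:smooth}
 \cE(T^kv)\le\zeta\theta,\qquad\|T^kv-v\|^2\le C_0\theta .
\end{equation}
Otherwise take counterexamples with $\eps/\theta\to0$. The functions
$\omega\mapsto\|\omega v-v\|^2/\theta$ are bounded by twice the squared word
length. A subsequence therefore converges pointwise to a function $\psi$
conditionally of negative type. A fixed word that is trivial in $\Gamma$ is a
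product of conjugates of relators and their inverses, so it moves an
$O_\omega(\eps)$ fraction of $X$, and $\psi$ vanishes on it. Since $\sqrt\psi$
is subadditive, $\psi$ descends to $\Gamma$. By Delorme's theorem
\citep[Sections~2.10 and~2.12]{bhv}, $\psi(g)=\|g\xi-\xi\|^2$ for a vector
$\xi$ in a unitary representation of $\Gamma$, and $\cE(\xi)=2$. For real
coefficients with sum zero,
\[
 \Bigl\|\sum_\omega c_\omega\,\omega v\Bigr\|^2
 =-\frac12\sum_{\omega,\omega'}c_\omega c_{\omega'}\|\omega^{-1}\omega'v-v\|^2 .
\]
Hence the left sides of \eqref{eq:smooth}, divided by $\theta$, converge to
those of \eqref{eq:spectral}. These limits are strictly below $\zeta$ and
$C_0$, a contradiction.

\emph{Rounding.}
The function $\tilde v:=T^kv$ is a doubly stochastic matrix. So for
$t\in(\frac12,\frac34)$, the set $F_t:=\{\tilde v>t\}$ is the graph of a
partial injection. It agrees with $F$ outside
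$Z:=\{|\tilde v-v|\ge\frac14\}$, and $\mu(Z)\le C_1\theta$ with $C_1:=16C_0$.
A pair of points $p,ap$ can be separated by $F_t$ only if it is separated by
$F$ or meets $Z$. There are at most $(2+2|A|C_1)\theta n$ such choices of
$(p,a)$. For uniform $t$, each is separated with probability at most
$4|\tilde v(p)-\tilde v(ap)|$. By Cauchy--Schwarz and \eqref{eq:smooth}, some
$t$ satisfies
\[
 \partial_AF_t\le C_2\sqrt\zeta\,\theta,\qquad C_2:=4\sqrt{2+2|A|C_1}.
\]
Let $Y$ be the domain of $F_t$. Each $(x,a)$ with exactly one of $x,ax$ in $Y$
gives a separated pair $p,ap$ in which $p$ has first coordinate $x$. Thus
$\partial_AY\le\partial_AF_t$. Also
$\mu(X\setminus Y)\le C_1\theta\le\frac12$, so \eqref{eq:expand} gives
$\mu(X\setminus Y)\le\lambda C_2\sqrt\zeta\,\theta+\eps$. Extend $F_t$ to a
permutation $\sigma'$. Then $d(\sigma,\sigma')\le C_1\theta$ and
\[
 \df(\sigma')\le|A|\,\mu(X\setminus Y)+\partial_AF_t
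 \le(|A|\lambda+1)C_2\sqrt\zeta\,\theta+|A|\eps .
\]
Since $C_2$ does not depend on $\zeta$, we can make this at most $\theta/2$ by
choosing first $\zeta$ and then $M_0$.
\end{proof}

We also use \citet[Theorem~1.2]{bc}. Let $Q$ be a finite group, and let
$\rho:Q\to\Sym(X)$ satisfy $d(\rho(gh),\rho(g)\rho(h))\le\gamma$ for all
$g,h$. Then $Q$ acts on a set $X'\supseteq X$ with
$|X'|\le(1+1218\gamma)|X|$, in such a way that each $g$ disagrees with
$\rho(g)$ on at most $2039\gamma|X'|$ points.

\begin{proof}[Proof of Theorem~\ref{thm:cayley}]
\emph{A finite group.}
Let $\mathcal G$ be the set of permutations of defect at most $M_0\eps$. It
contains every $\bar a$. The set on which $\sigma,\sigma'\in\mathcal G$ agree
has $A$-boundary at most $2\df(\sigma)+2\df(\sigma')$. By \eqref{eq:expand},
$d(\sigma,\sigma')$ is therefore $O(\eps)$ or $1-O(\eps)$. For small $\eps$,
the first alternative is an equivalence relation. A product of two elements of
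$\mathcal G$ has defect at most $2M_0\eps$, so by Lemma~\ref{lem:repair} it is
within $O(\eps)$ of $\mathcal G$. Since $d$ is bi-invariant, the classes form
a finite group $Q$. The relators over $\bar A$ are within $\eps$ of the
identity, so $a\mapsto[\bar a]$ defines a homomorphism
$\bar\alpha:\Gamma\to Q$.

Apply the Becker--Chapman theorem to a choice of class representatives, and
extend the letters by the identity on $X'\setminus X$. We obtain an action of
$Q$ on $X'$ with three properties, each valid outside $O(\eps n)$ points and
uniformly in $g$: the element $g$ commutes with each $a$; the element
$\bar\alpha(a)$ agrees with $\bar a$; and each $g\ne1$ has no fixed points.

\emph{A regular orbit.}
Suppose that all unions of parts of some partition of $X'$ have $A$-boundary
$O(\eps)$, or that all have $\bar A$-boundary $O(\eps)$. Then one part has
measure $1-O(\eps)$. Indeed, add the parts one at a time; by
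\eqref{eq:expand}, the measure must jump from $O(\eps)$ to $1-O(\eps)$. In
particular, $\bar\alpha(\Gamma)$ has such a giant orbit. Let $\Omega$ be the
$Q$-orbit containing it.

For $a\in A$, let $F_a:=\{(x,ax):x\in X'\}\cap\Omega^2$. Then
$|gF_a\triangle F_a|=O(\eps n)$ for all $g\in Q$. The points lying in $gF_a$
for more than half of the elements $g$ form a $Q$-invariant partial injection,
which differs from $F_a$ in $O(\eps n)$ points. It is nonempty, so it is the
graph of a $Q$-equivariant bijection $\hat a$ of $\Omega$.

Equivariant bijections of a transitive set act freely. So the orbits of the
group generated by the $\hat a$ have equal size. One of them is giant, hence
this group is transitive. All points of $\Omega$ then have the same stabilizer
in $Q$, and this stabilizer is trivial because each $g\ne1$ fixes few points.
Thus $Q$ acts regularly on $\Omega$. As $\bar\alpha(\Gamma)$ has a giant
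orbit, $\bar\alpha$ is onto.

Identify $\Omega$ with $Q$ so that $h$ acts by $g\mapsto gh^{-1}$. Each
$\hat a$ is then left multiplication by an element $\alpha(a)$. Every relator,
evaluated at the $\hat a$, fixes some point, so $\alpha$ is a homomorphism. It
is onto by transitivity. The resulting system is $O(\eps)$-close to $X$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:encode}}

\begin{proof}
\emph{Canonical labels.}
In any subcubic graph $H$, let $U_0$ be the set of vertices of degree one. Let
$U_{i+1}$ consist of the vertices outside $U_0\cup\dots\cup U_i$ that have a
neighbor in $U_i$ and the same degree as template vertex $i+1$. In $G(X)$ we
have $U_i=X\times\{i\}$ by induction, since chords join vertices of degree
three and the path successor of such a vertex has degree two. Put
\[
 \tau_H(v):=(\deg v,\beta_0,\ldots,\beta_m)\in
 \mathsf L:=\{0,1,2,3\}\times\{0,1\}^{m+1},
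\]
where $\beta_i$ indicates that $v$ has a neighbor in $U_i$. Membership in
$U_i$ is a fixed Boolean function $\chi_i$ of the coordinates preceding
$\beta_i$.

\emph{An energy that forces the labels.}
For $c:V(H)\to\mathsf L$, write $c(v)=(k_v,\beta_0(v),\ldots,\beta_m(v))$, and
define
\begin{align*}
 E_{-1}(c)&:=\sum_vk_v^2-2\sum_{uv\in E(H)}(k_u+k_v),\\
 D_i(c)&:=\sum_v\beta_i(v)+2\sum_v\sum_{u\sim v}\chi_i(c(u))(1-\beta_i(v)),
 \qquad E_i:=7E_{i-1}+D_i .
\end{align*}
We claim that $E_i(c)-E_i(\tau_H)$ is at least the number of vertices with an
error in some coordinate up to $\beta_i$. For $i=-1$ the difference is
$\sum_v(k_v-\deg v)^2$. For the inductive step, correcting the earlier
coordinates at one vertex changes $D_i$ by at most $6$. Once they are all
correct, each wrong $\beta_i$ raises $D_i$ by at least $1$. The claim follows.

Now $E_m(c)/|H|$ is a fixed linear function of $H/c$. Let $t$ exceed the
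length of every word in $\cW$, and put $q:=2^t|\mathsf L|$. Suppose that
$\delta_q(H,H')\le\gamma$ and $c:V(H)\to\{0,1\}^t$. Some assignment
$(\tau',c')$ on $H'$ has quotient within $\gamma$ of $H/(\tau_H,c)$. The
normalized minima of $E_m$ on the two graphs differ by $O(\gamma)$, so $\tau'$
is within $O(\gamma)$ of optimal. It therefore equals $\tau_{H'}$ outside an
$O(\gamma)$ fraction of the vertices, and
\begin{equation}\label{eq:labeled}
 \|H/(\tau_H,c)-H'/(\tau_{H'},c')\|_1=O(\gamma).
\end{equation}

\emph{Recovering a system.}
Call a vertex \emph{good} if it lies in some $U_i$ and has a neighbor in $U_j$
for every template neighbor $j$ of $i$. By its degree, it then has exactly one
neighbor in each such $U_j$, and no others. Goodness depends only on the
label, and all vertices of $G(X)$ are good. By \eqref{eq:labeled}, all but
$O(\eps|H|)$ vertices of $H$ are good. For each template edge $ij$, the edges
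between the good vertices of $U_i$ and $U_j$ form a matching that misses
$O(\eps|H|)$ of them. The template is connected, so all these classes have the
same size up to $O(\eps|H|)$. Delete the other vertices, pad the classes to
equal size, and complete the matchings. After the classes are identified along
the path, the result is a graph $G(X')$ with $\ed(H,G(X'))=O(\eps)$. By
\eqref{eq:easy}, $\delta_q(G(X'),G(X))=O(\eps)$.

\emph{Transferring subsets.}
Given subsets $Y_0,\ldots,Y_{t-1}$ of either system, color each vertex $(x,i)$
by the membership vector of $x$, and apply \eqref{eq:labeled}. The resulting
coloring of the other graph changes along only an $O(\eps)$ fraction of the
path edges. Reading it at position $0$ gives subsets of the other system with
the same values of
\[
 \mu(Y_i),\qquad\mu(Y_i\triangle Y_j),\qquad\mu(sY_i\triangle Y_j)
 \quad(s\in\Sigma^{\pm1}),
\]
up to $O(\eps)$; the last values are read from the chords. Transferring one
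set in each direction proves the claim about $\Phi_J$.

Finally, suppose that $\omega=s_k\cdots s_1\in\cW$ moves a $\theta$ fraction of
$X'$. A random choice gives $Y_0\subseteq X'$ with
$\mu(\omega Y_0\triangle Y_0)\ge\theta/2$. Put $Y_i:=s_iY_{i-1}$, and transfer
these sets to sets $Z_i\subseteq X$. Then
$\mu(s_iZ_{i-1}\triangle Z_i)=O(\eps)$ for each $i$. Since $\omega$ acts
trivially on $X$, this gives $\mu(Z_k\triangle Z_0)=O(\eps)$. Hence
$\theta=O(\eps)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:group}}

\subsubsection{Proof of Lemma~\ref{lem:machine}}

\begin{proof}
The next announcement of $r$ occurs if and only if $\varphi_r$ is defined on
$0,\ldots,s_r$, and each announcement increases $s_r$. This gives (i) and
(ii). For (iii), let $T(s)$ be the time at which stage $s$ ends, and choose
$r$ with $\varphi_r(s)=\max_{t\le T(s)}g(t)$. If $\ell_k$ and $\ell_{k+1}$
occur in stages $s$ and $s'$, then
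$\ell_{k+1}\ge s'>\varphi_r(s)\ge g(\ell_k)$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:ring}}

\begin{proof}
\emph{The presentation.}
On $V_\ell$ define
\[
 x[i,j]=[i,j+1],\qquad y[i,j]=[i+1,j],\qquad z[i,j]=[i,2j],
\]
where a nonexistent cell is read as zero. Let $x^*,y^*,z^*$ be the transposes.
The \emph{content} of a cell is its tape symbol, together with the state if
the head is there. Let $c_\xi$ be the projection onto the cells with content
$\xi$. Abbreviate
\[
 u:=1-xx^*,\quad t:=1-x^*x,\quad b:=1-y^*y,\quad
 w:=xy,\quad w^*:=y^*x^*,\quad e:=bc_\star .
\]
Thus $u,t,b$ project onto the cells with $j=0$, with $j=i$, and with $i=\ell$,
respectively. One checks on basis vectors that
\begin{gather}
 xx^*x=x,\quad yy^*y=y,\quad yy^*=x^*x,\quad bx=xb,\quad
 x^*y=yx^*,\quad wx=xw,\quad wt=tw,\label{eq:grid}\\
 zx=x^2z,\qquad zu=u,\qquad z^*xz=0,\qquad zz^*+xzz^*x^*=1.\label{eq:double}
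\end{gather}
The content of $[i,j]$ is a function $\phi$ of the contents of $[i-1,j-1]$,
$[i-1,j]$ and $[i-1,j+1]$. Here a nonexistent cell has content $\#$, which is
treated as blank, except that $\phi(\#,\#,\#)$ is the initial content of
$[0,0]$. These three cells are tested by
\[
 c^-_\xi:=wc_\xi w^*,\qquad c^0_\xi:=yc_\xi y^*,\qquad
 c^+_\xi:=yx^*c_\xi xy^*,\qquad c^\bullet_\#:=1-\sum_\xi c^\bullet_\xi .
\]
Hence
\begin{equation}\label{eq:rule}
 c_\xi=\sum_{\phi(\xi_1,\xi_2,\xi_3)=\xi}c^-_{\xi_1}c^0_{\xi_2}c^+_{\xi_3}.
\end{equation}
For $\ell\in S$ we also have
\begin{equation}\label{eq:stop}
 e^2=e,\qquad bc_\xi=0\ \text{ whenever $\xi$ contains a non-announcing state}.
\end{equation}
Let $R$ be the unital $\F$-algebra with generators $x,x^*,y,y^*,z,z^*,c_\xi$,
subject to \eqref{eq:grid}--\eqref{eq:stop} and the formal transposes of
\eqref{eq:grid} and \eqref{eq:double}. The assertion about $e$ is immediate. We
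show that every finite $R$-module $M$ is a direct sum of modules $V_\ell$ with
$\ell\in S$.

\emph{Rows.}
This step is an algebraic form of the decomposition of \citet{hw}. Put
$h_k:=x^kx^{*k}$. By \eqref{eq:grid}, $ww^*=h_1$ and
$h_{k+1}=x^kww^*x^{*k}=wh_kw^*$. Thus $h_k=w^kw^{*k}$, which commutes with
$t$. Since $xt=0$, it follows that
\[
 h_{k+1}x=xh_k(1-t)=xh_k,\qquad\text{and likewise}\qquad x^*h_{k+1}=h_kx^*.
\]
These identities give $h_jh_k=h_kh_j=h_k$ for $j\le k$. So the $h_k$ form a
decreasing chain of idempotents. On $M$ it stabilizes at an idempotent
$h_\infty$ that commutes with $x$ and $x^*$. On $M_\infty:=h_\infty M$ we have
$xx^*=1$, so $x^*=x^{-1}$ there. Put $u_j:=h_j-h_{j+1}=x^jux^{*j}$ and
$E_i:=tu_iM$. The operator $x$ kills $E_j$ and maps $(1-t)u_jM$ bijectively
onto $u_{j+1}M$, with inverse $x^*$. Also $x^*u_0=0$. Therefore
\[
 (1-h_\infty)M=\bigoplus_{0\le j\le i}x^{*(i-j)}E_i,
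\]
and $x,x^*$ act on this summand as nilpotent shifts in $j$.

\emph{There are no cyclic rows.}
For all large $k$ we have $M_\infty=x^kM=x^{*k}M$. The relation $zx=x^2z$ and
its transpose show that $z$ and $z^*$ preserve $M_\infty$, and that
$z^*x^2=xz^*$ there. Multiplying the last relation of \eqref{eq:double} on the
right by $z$, and using $z^*x^*z=0$, gives $zz^*z=z$. So $z^*z$ is an
idempotent that commutes with $x$ on $M_\infty$. Its image
$M':=z^*zM_\infty$ is a direct summand of the $\F[x]$-module $M_\infty$, and
$z$ is injective on $M'$. The last two relations of \eqref{eq:double} give
\[
 M_\infty=zM'\oplus xzM'.
\]
Write $M'\cong\bigoplus_i\F[x]/(g_i)$, with each $g_i$ a power of an
irreducible polynomial. The images under $z$ of the cyclic generators generate
$M_\infty$, and the $i$th is killed by $g_i(x^2)=g_i(x)^2$. Comparing
dimensions, $M_\infty\cong\bigoplus_i\F[x]/(g_i^2)$. Thus $M_\infty$ and its
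direct summand $M'$ have the same number of indecomposable summands, so they
are equal. Since $\dim M_\infty=2\dim M'$, both are zero.

\emph{Triangles.}
We have $w^*w=1-b$ and $wb=bw^*=0$, and $b$ is an idempotent commuting with
$x$ and $x^*$. Hence $h_{k+1}w=wh_k(1-b)=wh_k$, and likewise
$w^*h_{k+1}=h_kw^*$. So $w$ kills $bE_i$ and maps $(1-b)E_i$ bijectively onto
$E_{i+1}$, with inverse $w^*$. As $v$ runs through bases of the spaces
$bE_\ell$, the vectors
\[
 v_{ij}:=x^{*(i-j)}w^{*(\ell-i)}v,\qquad0\le j\le i\le\ell,
\]
therefore form a basis of $M$. The operators $x,x^*$ act on them as on the
cells $[i,j]$ of $V_\ell$. So do $y=x^*w$ and $y^*=w^*x$, because $x^*$
commutes with $y$ and $w^*$.

Since $\sum_ju_j=1$, relations \eqref{eq:double} give
$z=\sum_jx^{2j}ux^{*j}$, and their transposes determine $z^*$. Thus $z,z^*$
also act as on $V_\ell$. Applied to row $i$, the right side of \eqref{eq:rule}
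evaluates the $c_\xi$ only on row $i-1$ or on zero. By induction on $i$, each
$c_\xi$ acts as on $V_\ell$. Finally, \eqref{eq:stop} forces $\ell\in S$.

\emph{Finite quotients.}
The elements $x^jy^i\,tu\,y^{*i'}x^{*j'}$ act as the matrix units of
$\End(V_\ell)$. The annihilators of the $V_\ell$ are therefore distinct
maximal ideals. If $R/I$ is finite, regard it as a module over $R$. Its
annihilator $I$ is then a finite intersection of these ideals. The Chinese
remainder theorem completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:select}}

Recall that $\St_n(R)$ has generators $x_{ij}(r)$, for $i\ne j$ and $r\in R$.
They are additive in $r$, satisfy $[x_{ij}(r),x_{jk}(s)]=x_{ik}(rs)$ for
distinct $i,j,k$, and $x_{ij}(r)$ commutes with $x_{kl}(s)$ when $j\ne k$ and
$i\ne l$. The group maps onto the group $\EL_n(R)$ generated by elementary
matrices. We use three facts about associative unital rings.
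\begin{enumerate}
\item[(a)] If $R$ is finitely generated and $n\ge3$, then $\St_n(R)$ and
$\EL_n(R)$ have property~(T) \citep{ej}.
\item[(b)] If $R$ is finitely presented and $n\ge4$, then $\St_n(R)$ is
finitely presented \citep{km}.
\item[(c)] If $\bar R$ is a finite product of matrix algebras over $\F$, then
$\St_{12}(\bar R)\to\EL_{12}(\bar R)$ is injective. Indeed, $\bar R$ has
stable rank one, so the kernel is $K_2(\bar R)$ \citep{st}. This vanishes
because $K_2$ preserves finite products, is Morita invariant, and is zero for
finite fields \citep[Chapter~III]{weibel}.
\end{enumerate}

\begin{proof}
\emph{The finite quotients.}
The first assertion follows from (a) and (b). Given a map from $\Gamma$ onto a
finite group, let $I_{ij}$ be the set of $r$ such that $x_{ij}(r)$ lies in the
kernel. This is an additive subgroup of finite index. The commutator relation
gives $I_{ij}R\subseteq I_{ik}$ and $RI_{jk}\subseteq I_{ik}$, so all $I_{ij}$
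equal one two-sided ideal $I$. The map factors through $\St_{12}(R/I)$. By
Proposition~\ref{prop:ring} and (c), this group is
$Q_L:=\prod_{\ell\in L}Q_\ell$ for a finite $L\subseteq S$.

The $Q_\ell$ are pairwise nonisomorphic nonabelian simple groups. So the
quotients of $Q_L$ are its subproducts, the isomorphism type of $Q_L$
determines $L$, and automorphisms preserve each factor. Every two-sided Cayley
system is therefore isomorphic to one on some $Q_L$ in which $\alpha$ is the
natural map and $\bar\alpha=\psi\circ\alpha$, for an automorphism $\psi$ that
acts factorwise. On each factor, $\psi$ is inner, or is an inner automorphism
composed with inverse transpose.

\emph{Subspace stabilizers.}
In $\cM:=M_4(R)$, take the idempotents $\pi_0:=\operatorname{diag}(1,1,0,0)$
and $\pi_1:=\operatorname{diag}(1,1-e,0,0)$. For $\pi=\pi_i$, put
\[
 R_i:=\pi\cM+\cM(1-\pi)=\{B\in\cM:(1-\pi)B\pi=0\}.
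\]
This unital ring is finitely generated, because matrix units satisfy
\[
 \pi\,rE_{jk}=(\pi E_{j1})(rE_{11})E_{1k},\qquad
 rE_{jk}(1-\pi)=E_{j4}(rE_{44})\bigl(E_{4k}(1-\pi)\bigr),
\]
all factors lie in $R_i$, and $R$ is finitely generated. By (a), the subgroup
$\Lambda_i:=\EL_3(R_i)$ of $\EL_{12}(R)$ has property~(T).

The image of $R_i$ is the product, over $\ell\in L$, of the full algebras of
endomorphisms of $V_\ell^4$ that preserve $\pi_iV_\ell^4$. It follows that the
image of $\Lambda_i$ in $Q_L$ is $\prod_\ell P_{i,\ell}$, where $P_{i,\ell}$
is the stabilizer of $U_{i,\ell}:=(\pi_iV_\ell^4)^3$. To see this, note that
in each factor the image contains both diagonal blocks, since
$\SL=\mathrm{GL}$ over $\F$. It also contains a unipotent element with an
off-diagonal block of rank one, whose conjugates generate all off-diagonal
blocks. For $\ell\in S_r$ we have $r\le d_\ell$ and $d_\ell\ge3$, and
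\[
 \dim U_{0,\ell}=6d_\ell,\qquad\dim U_{1,\ell}=6d_\ell-3r\ge9 .
\]

Choose $A$ to contain lifts $B_i$ of finite generating sets of the
$\Lambda_i$, and put $J_i:=B_i\cup\bar B_i$. On a two-sided Cayley system,
each $J\in\{A,\bar A,J_0,J_1\}$ generates an action of a fixed Kazhdan group,
namely $\Gamma$ or $\Lambda_i\times\Lambda_i$. So for large $\lambda$, every
subset $Y$ of a $J$-orbit $O$ satisfies
$\min\{\mu(Y),\mu(O\setminus Y)\}\le\lambda\,\partial_JY$. Rounding a set by
majority on each orbit then shows that
\begin{equation}\label{eq:orbits}
 \Phi_J(X)=\min\bigl\{|\mu(Y)-\tfrac12|:Y\text{ is a union of $J$-orbits}\bigr\}.
\end{equation}
If one orbit has measure $p>\frac12$, this minimum is $p-\frac12$. Since $A$
and $\bar A$ act transitively, (i) follows.

\emph{Double cosets.}
Consider one factor, of dimension $\nu:=12d_\ell$. Let $P$ stabilize a
subspace $U$ of dimension $k$. Then $\psi(P)$ stabilizes a subspace $U'$ of
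dimension $k'$, where $k'=k$ if $\psi$ is inner and $k'=\nu-k$ otherwise. The
double cosets $Pg\psi(P)$ are classified by $j=\dim(U\cap gU')$; let $p_j$ be
their measures. The $J_i$-orbits are products of such double cosets. When
$k+k'\le\nu$,
\begin{equation}\label{eq:p0}
 p_0=\prod_{j=0}^{k'-1}\frac{2^\nu-2^{k+j}}{2^\nu-2^j}.
\end{equation}

Suppose that $k+k'=\nu$ and $k,k'\ge9$. Then
$p_0\ge\prod_{j\ge1}(1-2^{-j})>0.288$. There are $2^{kk'}$ complements of $U$,
and there are $2^{(k-1)(k'-1)}(2^k-1)(2^{k'}-1)$ subspaces of dimension $k'$
that meet $U$ in a line. Thus
$p_1/p_0=2(1-2^{-k})(1-2^{-k'})\in(1.99,2)$. Together with $p_0+p_1\le1$, this
gives
\begin{equation}\label{eq:p1}
 0.57<p_1<\tfrac23 .
\end{equation}
For $J_0$, this applies to every factor. If $|L|=1$, then \eqref{eq:orbits}
gives $0.07<\Phi_{J_0}\le\frac16$. If $|L|\ge2$, fix two factors, and let $Y$
be the event that exactly one of them has $j=1$. This is a union of orbits,
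and $|\mu(Y)-\frac12|=\frac12(2p_1-1)(2p_1'-1)\le\frac1{18}$, where $p_1,p_1'$
belong to the two factors. This proves (ii).

For (iii), a one-point system has $\Phi_{J_0}=\frac12$, and
$64^{-r}/5<0.07-\frac1{18}$. So (ii) forces $L=\{\ell'\}$, say with
$\ell'\in S_{r'}$. If $\psi$ is not inner, \eqref{eq:p1} applies to $J_1$ and
gives $\frac12-\Phi_{J_1}(X)\ge\frac13$. If $\psi$ is conjugation by $c$, then
$g\mapsto gc$ is an isomorphism from $X$ to $X_{\ell'}$, and $2k-\nu=-6r'$. In
this case a union bound gives $1-p_0\le(2^k-1)^2/(2^\nu-1)\le2^{2k-\nu}$, and
the last factor of \eqref{eq:p0} gives $1-p_0\ge2^{2k-\nu-2}$. Hence
\[
 \tfrac14\,64^{-r'}\le\tfrac12-\Phi_{J_1}(X_{\ell'})\le64^{-r'} .
\]
The same holds for $X_\ell$ with $r$ in place of $r'$. The interval for $r$ is
at distance more than $64^{-r}/5$ from the other intervals and from
$[\frac13,\frac12]$. So $\psi$ is inner and $r'=r$.
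\end{proof}

\subsection{Proofs for Section~\ref{sec:transfer} and of the main theorems}
\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Fix $\Gamma$, $A$ and $\lambda$ as in Proposition~\ref{prop:select}, a finite
presentation on $A$, and $q$ as in Proposition~\ref{prop:encode}. None of
these depends on $r$. Proposition~\ref{prop:encode} gives a system $X'$ with
$\ed(H,G(X'))=O(\eps)$, whose cut values are within $O(\eps)$ of those of
$X_\ell$. By Proposition~\ref{prop:select}(i), $X'$ satisfies the hypotheses
of Theorem~\ref{thm:cayley} with parameter $O(\eps)$. So it is $O(\eps)$-close
to a two-sided Cayley system $X$. Then $\ed(H,G(X))$ and
$|\Phi_{J_i}(X)-\Phi_{J_i}(X_\ell)|$ are $O(\eps)$. For large $C$,
Proposition~\ref{prop:select}(iii) gives $X\cong X_{\ell'}$ with
$\ell'\in S_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The order $n(\ell):=(m+1)|\SL_{12d_\ell}(\F)|$ of $G(X_\ell)$ is computable,
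increasing and at least $\ell$. Apply Lemma~\ref{lem:machine}(iii) to
$g=f\circ n$, and put $G_k:=G(X_{\ell_k})$ and $\delta:=64^{-r}/C$. Then
$|G_{k+1}|\ge\ell_{k+1}>f(|G_k|)$, and Theorem~\ref{thm:master} gives the
implication. For expansion, a vertex set with $s$ boundary edges is within
$(m+1)s$ vertices of a set of the form $Y\times\{0,\ldots,m\}$, and
\eqref{eq:expand} applies to $Y$ with $J=A$ and $\eps=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Put $n_k:=|G_k|$. Some subsequence of $(G_k)$ converges locally--globally
\citep{hls}, and hence in the partition sense. If $H_i$ has the same limit in
either sense, then $\inf_k\delta_q(H_i,G_k)\to0$. Theorem~\ref{thm:main} gives
indices $k_i$ with $\ed(H_i,G_{k_i})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onset}]
The statement that all graphs of order at least $N$ are $1/j$-enlargeable is
$\Pi^0_2$, uniformly in $(N,j)$. So $\mathbf 0''$ computes $N_*$.

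Conversely, let $B\ge N_*$, and put $B_r:=B(64^rC)$. Suppose that $S_r$ is
finite and $\ell\in S_r$. By Theorem~\ref{thm:master}, the graphs within
$64^{-r}/C$ of $G(X_\ell)$ have bounded order. Thus $G(X_\ell)$ is not
enlargeable at this accuracy, and $\ell\le n(\ell)<B_r$. Consequently,
\begin{equation}\label{eq:finite}
 S_r\text{ is finite}\quad\Longleftrightarrow\quad S_r\subseteq[0,B_r).
\end{equation}
Given a program, compute $r$ such that $\varphi_r(1)$ is undefined and
$\varphi_r(0)$ is defined exactly when the program halts. By
Lemma~\ref{lem:machine}(ii) and \eqref{eq:finite}, it halts if and only if $r$
is announced before time $B_r$. So $B$ computes the halting problem. For
arbitrary $r$, Lemma~\ref{lem:machine}(i) and \eqref{eq:finite} show that
$\varphi_r$ is total if and only if $r$ is announced at some time at least
$B_r$. Once $B_r$ is known, this is a halting question. Hence $B$ decides
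totality, which is $\Pi^0_2$-complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Apply Theorem~\ref{thm:main} to $n\mapsto2f(2n)$, with $C\delta<\frac12$. A
graph within $\delta$ of the family has order strictly between $|G_j|/2$ and
$2|G_j|$ for some $j$. No such order lies in $[N,f(N)]$ when $N=2|G_k|$. So
the Lipschitz function
\[
 \max_{(p,W)\in\cS_q(H)}W_{12}
 +\max\Bigl\{0,\ 1-\frac1\delta\inf_k\delta_q(H,G_k)\Bigr\}
\]
equals $\operatorname{MaxCut}(H)/|H|$ on these windows and exceeds it by $1$
on every $G_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
A tuple $\mathbf s\in\Sym(n)^\Sigma$ is a system $X$. Write
$|\sigma|:=d(\sigma,1)$, and let $Y,Y'$ be the supports of $\sigma,\tau$. The
support of a product of two permutations lies between the symmetric difference
and the union of their supports. Therefore
\[
 b_J(\sigma,\tau):=\sum_{s\in J}
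 \bigl(|\sigma|+|\tau|-|s\sigma s^{-1}\tau|+1-|\sigma\tau|\bigr)
\]
is at least $\frac12\partial_JY$, and is at most $\partial_JY$ when
$Y'=X\setminus Y$. Put
$\Psi_J:=\inf_{\sigma,\tau}\bigl(\bigl||\sigma|-\frac12\bigr|+2\lambda b_J\bigr)$.
Every set other than a singleton is a support. So
$\Phi_J\le\Psi_J\le\Phi'_J+1/n$ for $n\ge2$, where $\Phi'_J$ is defined with
$2\lambda$ in place of $\lambda$. The sentence
\[
 \inf_{\mathbf s}\ \max\Bigl\{\max_{\omega\in\cW}|\omega|,\
 \tfrac12-\Psi_A,\ \tfrac12-\Psi_{\bar A},\ 0.07-\Psi_{J_0}\Bigr\}
\]
has the required form once the suprema are moved to the front. It vanishes at
$n=|Q_\ell|$ for $\ell\in S$. If its value $\eps$ is small and $n$ is large,
then Theorem~\ref{thm:cayley} and Proposition~\ref{prop:select}(ii), applied
with $2\lambda$, give $n=(1+O(\eps+1/n))|Q_{\ell'}|$ for some $\ell'$.
Distinct orders $|Q_\ell|$ differ by a factor of more than $4$, so the value
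stays bounded away from zero at $n=2|Q_\ell|$ for large $\ell\in S$.
\end{proof}

\end{document}
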